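# A null copula for bivariate long-tailed data without rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings data often show an affinity between the most frequent values of one variable and the rarest values of the other. If no pair can occur twice, then part of that affinity is forced by the margins. This part is usually estimated by rewiring the data at random. We give a deterministic formula for it. The setting is a uniformly random 0–1 matrix with given row and column sums, $N$ ones and no structural zeros. We approximate its mean by a maximizer of the Bethe entropy, which is concave. For all margins, the resulting copula density is within $O(N^{-1/4}\log N)$ of the true one in $L^1$. It is also within $O(KN^{-1/2}\log^3N)$, where $K$ is an explicit measure of how nearly the margins force a solid block of ones. We show that $K$ is bounded under standard sparsity or tameness conditions, and bounded in probability in the Zipf saturation model of Dyer and Owen. The same formula gives the number of matrices to within a factor $\exp(O(K\log^4N))$. By contrast, the usual maximum entropy formula can have an $L^1$ error that does not tend to zero.

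## 1 Introduction

Many large data sets record which pairs of entities have occurred together, such as a customer and a movie, or an actor and a film. Typically both variables are long-tailed. Dyer and Owen (2011) displayed such data as a copula density, with the entities of each type sorted by size. In ratings data they found head-to-tail affinities: busy raters account for the obscure items, and occasional raters for the popular ones.

Some of this is mechanical. A busy rater runs out of popular items to rate, an effect called saturation. Before attributing a dark corner to taste, one would like to know the plot that the margins alone would produce.

Maslov and Sneppen (2002) answer this by comparing the data to randomly rewired copies with the same margins. Dyer and Owen set that method aside because of its cost on $10^8$ links, and showed by example that it gives a different display from theirs. The ratio of the two displays is the expected copula density of the rewired data. We call it the *null copula*.

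The null copula is known for sparse, nearly regular and tame dense margins. Long-tailed data need not be any of these. They can have an almost solid block at the head, many entities seen only once or twice, and a few giants that hold a fixed share of all the links.

In this paper we determine the null copula for arbitrary margins of a 0–1 matrix with no structural zeros. The formula comes from belief propagation and has no tuning parameter. Its $L^1$ error tends to zero with the number $N$ of links, uniformly over all margins. Suppose in addition that a congestion parameter $K$, computed from the margins, is bounded. Then the formula has small relative error on every set of cells whose expected count is much larger than $\log^6N$, wherever that set lies in the plot.

The paper proceeds as follows. Section 2 defines the formula and the congestion, and reviews earlier approximations. Section 3 works through some examples. Section 4 states the accuracy results. Section 5 shows that the saturation model of Dyer and Owen has bounded congestion. Section 6 discusses limitations, and the proofs are collected in an Appendix.

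## 2 The null display

### 2.1 Construction

The data form an $m\times n$ matrix of zeros and ones. Its row sums are $r_1\ge\dots\ge r_m\ge1$, its column sums are $c_1\ge\dots\ge c_n\ge1$, and its total is $N\ge2$. A *line* is a row or a column. Let $\Omega$ be the set of 0–1 matrices with these margins, and let $M=|\Omega|$. Let $\mathcal P$ be the polytope of real matrices with these margins and entries in $[0,1]$.

Random rewiring samples $X$ uniformly from $\Omega$. Put $P=\mathbb E(X)$. In the copula plot, cell $(i,j)$ is a rectangle with sides $r_i/N$ and $c_j/N$. The null copula density on it is $NP_{ij}/(r_ic_j)$. For a set $A$ of cells we write $P(A)=\sum_{(i,j)\in A}P_{ij}$. Maslov and Sneppen plot the observed count in $A$ divided by $P(A)$, where $A$ consists of the cells with a given pair of degrees.

For a vector $q$ with entries in $[0,1]$ and integer sum $d$, let $S(q)$ be the largest entropy of a random 0–1 vector with exactly $d$ ones and mean $q$. The maximizing law $\nu_q$ is conditional Poisson sampling (Hájek, 1964; Chen et al., 1994). With $e_d$ the elementary symmetric polynomial,
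$$S(q)=\inf_{\theta>0}\Big(\log e_d(\theta)-\sum_uq_u\log\theta_u\Big).$$
Let $h(x)=-x\log x-(1-x)\log(1-x)$. The *Bethe entropy* (Yedidia et al., 2005) of $Q\in\mathcal P$ is
$$\mathcal B(Q)=\sum_iS(Q_{i\bullet})+\sum_jS(Q_{\bullet j})-\sum_{i,j}h(Q_{ij}),\tag{1}$$
where $Q_{i\bullet}$ and $Q_{\bullet j}$ are the vectors in row $i$ and column $j$. It is continuous, and Section 7.4 shows that it is concave.

Our approximation to $P$ is any maximizer $Q$ of $\mathcal B$ over $\mathcal P$. By concavity, $Q$ can be taken to depend only on the pair of degrees. Each margin has at most $\sqrt{2N}$ distinct values, so there are at most $2N$ unknowns. Any positive solution of the belief propagation equations
$$x_{ij}=\frac{e_{r_i-1}(y_{il}:l\ne j)}{e_{r_i}(y_{il}:l\ne j)},\qquad y_{ij}=\frac{e_{c_j-1}(x_{kj}:k\ne i)}{e_{c_j}(x_{kj}:k\ne i)}$$
gives a stationary point, and hence a maximizer, $Q_{ij}=x_{ij}y_{ij}/(1+x_{ij}y_{ij})$.

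### 2.2 Congestion

Let $R_k=r_1+\dots+r_k$ and $C_l=c_1+\dots+c_l$. The Fréchet bound forces at least $R_k+C_l-N$ links into the $k\times l$ head-to-head block. The room left over is
$$\sigma(k,l)=kl-(R_k+C_l-N)=\sum_{i\le k,\,j\le l}(1-Q_{ij})+\sum_{i>k,\,j>l}Q_{ij},\tag{2}$$
where the second expression holds for every $Q\in\mathcal P$.

The *congestion* $K$ is the smallest integer $K\ge2$ such that
$$\sigma(k,l)\ge kl/K^2\quad\text{whenever }K\le k\le m\text{ and }K\le l\le n.$$
Because $\sigma(k,l)\ge kl-N$, we always have $K\le\lceil\sqrt{2N}\,\rceil$.

### 2.3 Earlier approximations

The usual substitute for rewiring is the matrix $Q^{\mathrm{ME}}\in\mathcal P$ that maximizes $\sum h(Q_{ij})$. Its logits are additive in rows and columns (Park and Newman, 2003; Barvinok, 2010).

Sharp asymptotic counts or edge probabilities are known for sparse margins (Greenhill et al., 2006; Gao and Ohapkin, 2023), for nearly regular margins (Liebenau and Wormald, 2023), and for tame dense margins, where $Q^{\mathrm{ME}}$ stays away from 0 and 1 (Barvinok and Hartigan, 2013). Within their ranges those results are more precise than ours.

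For general margins, the bounds of Barvinok (2010), Gurvits (2015) and Brändén et al. (2023) leave an uncertainty in $\log M$ that grows at least linearly with the number of lines. When most links involve a rare entity, that is of order $N$, which is too large to fix the gray levels. The related result of Mehrdad (2026) for undirected graphs needs the average degree to diverge. Fu et al. (2026) show that rewiring mixes in polynomial time for all margins, but this does not describe $P$.

The inequality $\log M\ge\mathcal B(Q)$ is known (Anari and Oveis Gharan, 2017; Straszak and Vishnoi, 2019). Our main task is to reverse it. The closest precedent we know is for permanents. Anari et al. (2020) bound the error of the Bethe permanent in terms of the nonnegative rank, and Vontobel (2013) proves the corresponding concavity. Our use of the entropy chain rule follows Radhakrishnan (1997) and Anari and Rezaei (2019). Filling a table by successive conditional Poisson draws goes back to Chen et al. (2005).

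## 3 Examples

### 3.1 Sparse and dense margins

Suppose that some matrix in $\mathcal P$ has all entries at most $1-\epsilon$. Then (2) gives $K\le\lceil\epsilon^{-1/2}\rceil$. This covers tame dense margins. It allows arbitrarily small entries and any aspect ratio.

Suppose instead that $R_{c_1}+C_{r_1}\le N/2$, a weak form of sparsity. Then $K=2$. To see this, note that $R_k+C_l-N\le\min(kr_1,lc_1)$. So $\sigma(k,l)<kl/4$ would force $k\le2c_1$ and $l\le2r_1$. But then $R_k+C_l\le N$ and $\sigma(k,l)\ge kl$.

### 3.2 Three giants

Take row sums $(28t,13t,13t)$, with $18t$ columns of sum 2 and $18t$ columns of sum 1. Since $m=3$, we have $K\le4$.

Draw the columns independently by conditional Poisson sampling with weights $(4,1,1)$. The first row is then selected with probability $8/9$ or $2/3$, according to the column sum, and the expected row sums are correct. Conditioning on the row sums gives the uniform law on $\Omega$. The conditioning event has probability of order $1/t$, by the local limit theorem. Hoeffding's inequality then shows that $P_{1j}$ tends to $8/9$ and $2/3$ on the two kinds of column.

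The corresponding entries $q$ and $p$ of $Q^{\mathrm{ME}}$ do not depend on $t$. Additivity of the logits requires
$$\frac{q^2}{(1-q)(2-q)}=\frac{p(1+p)}{(1-p)^2}.$$
At $(q,p)=(8/9,2/3)$ the two sides are $6.4$ and $10$. Thus the maximum entropy copula has an $L^1$ error that does not vanish as $t\to\infty$. This is the familiar inconsistency of joint maximum likelihood in the Rasch model (Andersen, 1973).

### 3.3 A staircase

Form a $2t\times2t$ matrix from $2\times2$ blocks indexed by $(s,s')$. The block is all ones if $s+s'\le t$, a permutation matrix if $s+s'=t+1$, and all zeros otherwise. Then $N=2t^2$ and $K\le2t$.

Since $\sigma(2s,2t-2s)=0$, the solid and empty blocks are the same throughout $\mathcal P$. Therefore $M=2^t$. Each remaining block contributes $4h(x)-4h(x)=0$ to (1), so $\mathcal B\equiv0$ and every point of $\mathcal P$ is a maximizer. For $Q\in\Omega$ we get $\sum(P_{ij}-Q_{ij})^2/(P_{ij}+Q_{ij})=4t/3$.

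## 4 Accuracy of the formula

In this section $C$ is an absolute constant, and $0/0=0$.

**Theorem 1.** *For any margins as in Section 2.1, and any maximizer $Q$ of $\mathcal B$,*
$$\sum_{i,j}\frac{(P_{ij}-Q_{ij})^2}{P_{ij}+Q_{ij}}\le\eta,\qquad\text{where }\ \eta=C\min\big\{K^2\log^6N,\ \sqrt N\log^2N\big\}.$$

*Proof.* See Section 7.4. □

**Corollary 1.** *Simultaneously for all sets $A$ of cells,*
$$\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\le\sqrt\eta .$$
*The $L^1$ distance between the copula densities of $P$ and $Q$ is*
$$\frac1N\sum_{i,j}|P_{ij}-Q_{ij}|\le\sqrt{2\eta/N}=O\Big(\min\big\{KN^{-1/2}\log^3N,\ N^{-1/4}\log N\big\}\Big).$$

*Proof.* For the first claim, use $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ and the triangle inequality in $\ell^2$. The second follows from the Cauchy–Schwarz inequality. □

Thus $P(A)/Q(A)\to1$ whenever $Q(A)/\eta\to\infty$. For bounded $K$, the error in every pixel is within a power of $\log N$ of the Poisson scale $1+\sqrt{Q(A)}$. The same holds for every denominator in the Maslov–Sneppen display.

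Theorem 1 rests on an estimate for the number of matrices.

**Theorem 2.** *For any margins as in Section 2.1, and any maximizer $Q$ of $\mathcal B$,*
$$0\le\log M-\mathcal B(Q)\le C\min\big\{K\log^4N,\ \sqrt N\log^2N\big\}.$$

*Proof.* See Section 7.3. □

The staircase shows that, apart from logarithms, the order $\sqrt N$ cannot be lowered in either theorem. It also shows that the order $K$ cannot be lowered in Theorem 2.

## 5 The saturation model

In the saturation model of Dyer and Owen (2011), the cells $(i,j)$ with $i,j\ge1$ are independent. Cell $(i,j)$ equals one with probability $1-e^{-\lambda_{ij}}$, where $\lambda_{ij}=\lambda i^{-a}j^{-b}$ and $a,b>1$. We discard the empty lines and sort the rest by their observed sums. If there are fewer than two links, we put $K=2$.

For large $\lambda$ the margins are far from regular, and the head-to-head corner is solid. Even so, the congestion does not grow.

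**Theorem 3.** *For $a,b>1$ there are $C_{a,b},\epsilon_{a,b}>0$ such that, for all $\lambda>0$ and $\kappa\ge2$,*
$$\mathbb P(K>\kappa)\le C_{a,b}\exp(-\epsilon_{a,b}\kappa^2).$$

*Proof.* See Section 7.5. □

For data from this model, the formula therefore gives the null copula of the observed margins with $L^1$ error $O_p(N^{-1/2}\log^3N)$. It also gives $\log M$ with error $O_p(\log^4N)$.

## 6 Discussion

The copula plot and the Maslov–Sneppen display differ by a factor that depends only on the margins. That factor can be approximated by solving one concave problem. Dividing a copula plot by the density of $Q$ removes the affinity that rewiring would reproduce.

The results have limits. They cover bipartite graphs, and directed graphs in which loops are allowed. They do not cover undirected graphs or forbidden cells. They describe the mean of the rewired data and not its fluctuations. The constants and the powers of $\log N$ have not been optimized, and we make no claim about the speed of iterative solvers. Finally, we do not know whether $K^2$ can be replaced by $K$ in Theorem 1, or whether the $L^1$ error is $N^{-1/2}$, up to logarithms, for all margins.

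## 7 Appendix: Proofs

Section 7.1 studies a single line. Section 7.2 shows that the lines of $P$ fall into few groups with comparable entries. Sections 7.3, 7.4 and 7.5 prove Theorems 2, 1 and 3. Except in Section 7.5, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. We write $\operatorname{odds}(x)=x/(1-x)$.

### 7.1 Conditional Poisson sampling

Let $Y\sim\nu_q$. Coordinates with $q_u\in\{0,1\}$ are constant, and we drop them. Let $d$ be the sum of the others, and put $w_u=q_u(1-q_u)$ and $V=\sum_uw_u$.

There are weights $\theta_u>0$ with $\nu_q(y)\propto\prod_u\theta_u^{y_u}$ on $\sum_uy_u=d$ (Chen et al., 1994). Since $\log\nu_q$ is affine on its support,
$$-\mathbb E\log\nu_q(Y')=S(q)\tag{3}$$
for every random 0–1 vector $Y'$ with sum $d$ and mean $q$. Complementing all coordinates turns $\nu_q$ into $\nu_{1-q}$.

Scale the weights so that the numbers $z_u=\theta_u/(1+\theta_u)$ sum to $d$. Then $Y$ consists of independent Bernoulli$(z_u)$ variables conditioned to have total $d$. Let $g$ be the mass function of the unconditioned total. Let $g_u$ and $g_{uu'}$ be those with one or two terms omitted. For $u\ne u'$,
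$$-\operatorname{Cov}(Y_u,Y_{u'})=z_u(1-z_u)z_{u'}(1-z_{u'})\,\Gamma(g_{uu'})/g(d)^2,\tag{4}$$
where, with $\Delta$ the forward difference,
$$\Gamma(g)=g(d-1)^2-g(d-2)g(d)=\Delta g(d-2)\,\Delta g(d-1)-g(d-1)\,\Delta^2g(d-2).\tag{5}$$
By Newton's inequalities $\Gamma\ge0$, so the coordinates of $Y$ are negatively correlated.

We use the local limit theorem with differences. Let $g$ be the mass function of any sum of independent Bernoulli variables, with mean $\mu$ and variance $v\ge1$. Then
$$\sup_x|\Delta^kg(x)|\lesssim v^{-(k+1)/2},\qquad 0\le k\le4.\tag{6}$$
Uniformly for $|x-\mu|\le5$, as $v\to\infty$,
$$g(x)\sim(2\pi v)^{-1/2},\qquad\Delta g(x)=O(v^{-3/2}),\qquad\Delta^2g(x)\sim-(2\pi v^3)^{-1/2}.\tag{7}$$
Both follow by Fourier inversion. The characteristic function has modulus at most $\exp(-2vt^2/\pi^2)$ on $[-\pi,\pi]$, and its logarithm is $\mathrm i\mu t-vt^2/2+O(v|t|^3)$ for $|t|\le1$.

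Part (b) of the next lemma is essentially due to Hájek (1964).

**Lemma 1.** *(a) For every vector $a$, $\operatorname{Var}(a\cdot Y)$ is at most $\sum q_ua_u^2$ and at most $\sum(1-q_u)a_u^2$.*

*(b) There is an absolute constant $V_0$ such that $V\ge V_0$ implies*
$$\frac{\operatorname{odds}(z_u)}{\operatorname{odds}(q_u)}=1+O(1/V),\qquad g(d)\asymp V^{-1/2},\qquad\operatorname{Var}(a\cdot Y)\le\tfrac43\sum w_ua_u^2.$$

*Proof.* The function $F(t)=\mathbb E\prod t_u^{Y_u}$ is proportional to $e_d(\theta_1t_1,\theta_2t_2,\dots)$. It is therefore log-concave on the positive orthant (Marcus and Lopes, 1957). The Hessian of $\log F$ at $t=\mathbf 1$ is $\operatorname{Cov}(Y)-\operatorname{diag}(q)$. This and complementation give (a).

For (b), let $v=\sum z_u(1-z_u)$. An integer mean is a mode of $g$ (Darroch, 1964), so Chebyshev's inequality gives $g(d)\gtrsim(1+v)^{-1/2}$. Also $V\le\sum\mathbb E(Y_u-z_u)^2\le v/g(d)$. Hence $v\to\infty$ as $V\to\infty$.

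By (7), $\operatorname{odds}(q_u)/\operatorname{odds}(z_u)=g_u(d-1)/g_u(d)=1+O(1/v)$, and so $v\sim V$. By (4), (5) and (7), $-\operatorname{Cov}(Y_u,Y_{u'})\sim w_uw_{u'}/V$ uniformly. Thus
$$\operatorname{Var}(a\cdot Y)\le\sum w_ua_u^2+\frac1V\sum w_u^2a_u^2+\frac{o(1)}V\Big(\sum w_u|a_u|\Big)^2=(1+o(1))\sum w_ua_u^2.\qquad\square$$

**Lemma 2.** *Let $\theta_1$ be the largest of the positive weights $\theta_1,\dots,\theta_k$. Let $\phi_u(\rho)$ be the probability that $u$ is included in a conditional Poisson sample of size $\rho$. Then for $0\le\rho<k$,*
$$0\le\phi_1(\rho+1)-\phi_1(\rho)\le\theta_1\Big/\sum_u\theta_u.$$

*Proof.* Let $\theta^{(u)}$ omit $\theta_u$. From $\phi_u(\rho)=\theta_ue_{\rho-1}(\theta^{(u)})/e_\rho(\theta)$ we get
$$\phi_u(\rho+1)-\phi_u(\rho)=\theta_u\,\frac{(e_\rho^2-e_{\rho-1}e_{\rho+1})(\theta^{(u)})}{e_\rho(\theta)e_{\rho+1}(\theta)}.$$
The polynomial $e_\rho^2-e_{\rho-1}e_{\rho+1}$ is a Schur polynomial, so it is symmetric with nonnegative coefficients. Its value at $\theta^{(u)}$ is therefore smallest for $u=1$. The increments sum to one over $u$, and the claim follows. □

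The next lemma bounds the effect of multiplying $\nu_q$ by likelihood ratios that each have mean one. The factor $1/(1+V)$ is what makes the final error logarithmic.

**Lemma 3.** *Let $I$ be a set of coordinates with $0<q_u\le1/2$. For $p=q+\delta\in[0,1]^I$ put*
$$\Lambda(p)=\mathbb E\prod_{u\in I}\Big(\frac{p_u}{q_u}\Big)^{Y_u}\Big(\frac{1-p_u}{1-q_u}\Big)^{1-Y_u}.$$
*Then, with $\|\cdot\|$ the Euclidean norm and $C$ absolute,*
$$\log\Lambda(p)\le C\log(2+V)\,\frac{\|\delta\|^2}{1+V}.$$

*Proof.* By continuity assume $0<p_u<1$. Set $p_u=q_u$ for $u\notin I$.

*Bounded $V$.* It is enough to show $\log\Lambda\le C\|\delta\|^2$. Replacing a coordinate $p_u>3/4$ by $1/2$ divides $\Lambda$ by at most 2 and does not increase $\|\delta\|$. There are at most $16\|\delta\|^2$ such coordinates. So assume that all $p_u\le3/4$ on $I$.

Put $t_u=\operatorname{odds}(p_u)/\operatorname{odds}(q_u)$ and $\xi_u=\delta_u/(1-p_u)\in[-1/2,3]$. Then $\Lambda=F(t)/\prod(1+\xi_u)$. Concavity gives $\log F(t)\le\sum q_u(t_u-1)=\sum\xi_u$. Hence
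$$\log\Lambda\le\sum\big(\xi_u-\log(1+\xi_u)\big)\lesssim\|\delta\|^2.$$

*Large $V$: a crude bound.* From now on $V$ exceeds a large absolute constant. Let $B=\sum\delta_u$. Since $\delta_u\ge-q_u$ and $\sum_Iq_u\le2V$, we have $\sum|\delta_u|\le|B|+4V$.

Define $p^*$ by $\operatorname{odds}(p_u^*)=\operatorname{odds}(p_u)\operatorname{odds}(z_u)/\operatorname{odds}(q_u)$. Let $T^*$ be a sum of independent Bernoulli$(p_u^*)$ variables. Then
$$\Lambda(p)=\frac{\mathbb P(T^*=d)}{g(d)}\prod_u\Big(1+\delta_u\frac{z_u-q_u}{w_u}\Big).$$
By Lemma 1(b),
$$\log\Lambda\le\log\mathbb P(T^*=d)+O(\log V+|B|/V),$$
$$\mathbb ET^*-d=B+O(1+|B|/V),\qquad\operatorname{Var}T^*\lesssim V+|B|.$$
If $|B|\ge V^{2/3}$, Bernstein's inequality gives $-\log\mathbb P(T^*=d)\gtrsim|B|V^{-1/3}$, and so $\log\Lambda\le0$. Otherwise $\log\Lambda\le C\log V$, which suffices when $\|\delta\|^2\ge V/100$.

*Large $V$: the remaining case.* Assume $|B|\le V^{2/3}$ and $\|\delta\|^2\le V/100$. The function $f(s)=\log\Lambda(q+s\delta)$ has $f(0)=f'(0)=0$. We will show that $f''(s)\le C\|\delta\|^2/V$ on $[0,1]$, which completes the proof.

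Fix $s$, and now write $p=q+s\delta$. Because $\sum_Iq_u^2\le V$, we have
$$V/2\le\sum_up_u(1-p_u)\le2V\qquad\text{and}\qquad\sum_Ip_u^2\le2V.$$
Reweight $\nu_q$ by the product that defines $\Lambda(p)$. The result is a conditional Poisson law with weights $\operatorname{odds}(p_u^*)$. Let $\tilde z$ be its Bernoulli parameters, scaled to sum to $d$, and let $\tilde g$ be the corresponding mass function.

The mean of $T^*$ is $d+O(V^{2/3})$. Multiplying all the odds by $e^x$, for $|x|\le1$, moves that mean at a rate of order $V$. So the required scaling has $|x|\le1$, and $\operatorname{odds}(\tilde z_u)/\operatorname{odds}(p_u)\in[1/3,3]$. In particular $\sum\tilde z_u(1-\tilde z_u)\asymp V$ and $\sum_I\tilde z_u^2\lesssim V$.

The function $\Lambda$ is affine in each coordinate, so $\partial_u^2\log\Lambda\le0$. For $u\ne u'$, the derivative $\partial_u\partial_{u'}\log\Lambda$ is the reweighted covariance of $Y_u$ and $Y_{u'}$, divided by $p_u(1-p_u)p_{u'}(1-p_{u'})$. By (4),
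$$f''(s)\le-\tilde g(d)^{-2}\sum_{u\ne u'}\Gamma(\tilde g_{uu'})\,b_ub_{u'},\qquad b_u=\delta_u\frac{\tilde z_u(1-\tilde z_u)}{p_u(1-p_u)}.\tag{8}$$
Here $|b_u|\lesssim|\delta_u|$, and $b_u=0$ outside $I$.

Adding an independent Bernoulli$(x)$ term changes a mass function $g(\cdot)$ to $g(\cdot)-x\Delta g(\cdot-1)$. Let $\gamma(x,x')$ be the value of $\Gamma$ after two such terms are added to $\tilde g_{uu'}$. By (5) and (6), the first derivatives of $\gamma$ are $O(V^{-5/2})$ and its mixed derivative is $O(V^{-3})$. Evaluating $\gamma$ at the corners of $[0,\tilde z_u]\times[0,\tilde z_{u'}]$ gives
$$\Gamma(\tilde g_{uu'})=\Gamma_0+\epsilon_u+\epsilon_{u'}+O(\tilde z_u\tilde z_{u'}V^{-3}),$$
where $\Gamma_0=\Gamma(\tilde g)$ and $\epsilon_u=\Gamma(\tilde g_u)-\Gamma_0=O(\tilde z_uV^{-5/2})$. By (7), $\Gamma_0$ is positive and $\Gamma_0\asymp V^{-2}$.

Using $\sum_I\tilde z_u^2\lesssim V$ and the Cauchy–Schwarz inequality, the sum in (8) is
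$$\Gamma_0\Big(\sum b_u\Big)^2+2\Big(\sum b_u\Big)\Big(\sum\epsilon_ub_u\Big)+O(V^{-2}\|b\|^2).$$
The first two terms total at least $-(\sum\epsilon_ub_u)^2/\Gamma_0$, which is also $O(V^{-2}\|b\|^2)$. Since $\tilde g(d)^{-2}\asymp V$, we get $f''(s)\le C\|\delta\|^2/V$. □

### 7.2 Comparing two lines

A polynomial is *stable* if it is zero, or has no zeros when all of its variables lie in the open upper half-plane. The polynomials $e_d$ are stable. For homogeneous polynomials, stability is preserved by products, differentiation, positive scaling of variables, coefficient extraction, and discarding the terms of degree two or more in a variable (Choe et al., 2004).

A real stable polynomial $F$ that is affine in each variable satisfies $F\,\partial_j\partial_{j'}F\le\partial_jF\,\partial_{j'}F$ at real points (Brändén, 2007, Theorem 5.6). The following consequence is standard in that theory.

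**Lemma 4.** *Take a uniformly random 0–1 matrix with given margins, in which any set of cells may have prescribed values. Then two cells in the same line are negatively correlated.*

*Proof.* By adjusting the margins, we may assume that all prescribed values are zero. Let the line be row $i$. Start from the product, over $i'\ne i$, of $e_{r_{i'}}$ evaluated at the variables $y_j$ for which $(i',j)$ is allowed.

If $(i,j)$ is forbidden or $c_j=0$, extract the coefficient of $y_j^{c_j}$. For every other $j$, differentiate $c_j-1$ times in $y_j$, discard the terms of degree two or more in $y_j$, and replace $y_j$ by $y_j/c_j$. The result is stable, and it is proportional to $\mathbb E\prod_jy_j^{1-X_{ij}}$ over the remaining $j$. Now apply Brändén's inequality at $y=\mathbf 1$. □

Fix two columns $j\ne j'$. Let $U$ and $W$ count the rows of $X$ that show the patterns $10$ and $01$ in these columns. Then $U-W=c_j-c_{j'}$. Let $P_i^{10}$ and $P_i^{01}$ be the probabilities of these patterns in row $i$.

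Given the other columns, the $U+W$ rows with a single one are divided uniformly between the two patterns. Hence $P_{ij}\ge P_{ij'}$ when $c_j\ge c_{j'}$, and the same holds for rows. So $P$ is nonincreasing in both indices, and lines with equal sums have equal entries in $P$.

**Lemma 5.** *For every row $i$,*
$$P_i^{10}\,\mathbb E\frac W{U+1}\le P_i^{01}\qquad\text{and}\qquad P_i^{01}\,\mathbb E\frac U{W+1}\le P_i^{10}.\tag{9}$$

*Proof.* By symmetry it suffices to prove the first inequality. Let $M(k)$ count the matrices in which columns $j$ and $j'$ have sums $k$ and $c_j+c_{j'}-k$, with the other margins unchanged. Let $n_{ab}(k)$ count those with pattern $ab$ in row $i$. Swapping the two entries of row $i$ shows that $n_{01}(k)=n_{10}(k+1)$.

We claim that, for $k=c_j$ and all four patterns,
$$n_{10}(k)\,n_{ab}(k+1)\le n_{ab}(k)\,n_{10}(k+1).\tag{10}$$
For $ab=10$ this is trivial.

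Next, append a row of sum 1 that may use only columns $j$ and $j'$, and give those columns the sums $c_j+1$ and $c_{j'}$. Apply Lemma 4 to row $i$ and the new row. In column $j$, with $X_{ij'}=0$ prescribed, it gives (10) for $ab=00$. In column $j'$, with $X_{ij}=1$ prescribed, it gives (10) for $ab=11$.

For $ab=01$, (10) says that $n_{10}(\cdot)$ is log-concave. Up to a shift, this is the coefficient sequence of the polynomial in $(y_j,y_{j'})$ obtained by extracting $\prod_{l\ne j,j'}y_l^{c_l}$ from
$$e_{r_i-1}(y_l:l\ne j,j')\prod_{i'\ne i}e_{r_{i'}}(y).$$
That polynomial is homogeneous and stable, so Newton's inequalities apply.

Summing (10) over the patterns gives $P_i^{10}M(k+1)/M(k)\le P_i^{01}$. Given the other columns, there are $\binom{U+W}U$ ways to complete the matrix with sum $k$ in column $j$, and $\binom{U+W}{U+1}$ ways with sum $k+1$. Hence $M(k+1)/M(k)\ge\mathbb E[W/(U+1)]$. □

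Call a set of consecutive columns a *band* if, for all $j<j'$ in it and all $i$,
$$P_{ij}\le24P_{ij'}\qquad\text{and}\qquad1-P_{ij'}\le24(1-P_{ij}).$$
Define bands of rows in the same way. Let $G$ be the smallest total number of bands needed to partition the rows and the columns. Fix such a partition.

**Lemma 6.** $G\lesssim\min\{\sqrt N,\ K\log^2N\}$.

*Proof.* Lines with equal sums form a band, which gives the first bound. For the second bound it suffices to treat the columns.

For $j<j'$ put $d=c_j-c_{j'}$ and $\omega=\mathbb EW$. Say that $j'$ is *far* from $j$ if $d\ge\omega+2$.

*Far columns.* Here Jensen's inequality gives
$$\mathbb E\frac U{W+1}=1+(d-1)\,\mathbb E\frac1{W+1}\ge2,$$
so $P_i^{01}\le P_i^{10}/2$ by (9). Subtract the nonnegative number $-\operatorname{Cov}(X_{ij},X_{ij'})$ from both probabilities. This gives
$$P_{ij'}(1-P_{ij})\le\tfrac12P_{ij}(1-P_{ij'})\quad\text{for all }i.\tag{11}$$
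In other words, the odds are at least halved in every row.

*Other columns.* Suppose that $10\le d<\omega+2$, so that $\omega>8$. Sum the second inequality of (9) over $i$ to get $\omega\,\mathbb E[U/(W+1)]\le\omega+d$. It follows that
$$\mathbb E\frac1{W+1}\le\frac d{(d-1)\omega}\le\frac2\omega.$$
By Markov's inequality, $W>\omega/4-1>\omega/8$ with probability at least $1/2$. On that event $W/(U+1)\ge1/12$. So $P_i^{10}\le24P_i^{01}$ by (9), and
$$P_{ij}-P_{ij'}\le23P_i^{01}\le23\min(P_{ij'},1-P_{ij}).$$
By monotonicity, columns $j,\dots,j'$ form a band.

*Counting.* Let $j_1=1$, and let $j_{t+1}$ be the first later column that is far from $j_t$, if there is one. Call these columns *anchors*. Their sums strictly decrease. The columns from one anchor up to, but excluding, the next form one band or have at most ten distinct sums. The same is true of the columns from the last anchor onward. So it remains to show that there are $O(K\log^2N)$ anchors.

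Let $b=\lfloor2\log_2N\rfloor+1$, so that $mn2^{-b}<1$. Put $l_s=j_{sb}$ and $k_s=\#\{i:P_{il_s}>1/2\}$. By (11),
$$P_{il_{s+1}}\le2^{-b}\ \text{ for }i>k_s,\qquad1-P_{il_{s-1}}\le2^{-b}\ \text{ for }i\le k_s.\tag{12}$$
Evaluate $\sigma(k_s,l_s)$ from (2) with $Q=P$. By (12) and monotonicity, a term can exceed $2^{-b}$ only if $k_{s+1}<i\le k_{s-1}$ and $l_{s-1}<j\le l_{s+1}$. Since $\sigma$ is an integer,
$$\sigma(k_s,l_s)\le(k_{s-1}-k_{s+1})(l_{s+1}-l_{s-1}).$$

If $k_{s+1}\ge K$ and $l_{s-1}\ge K$, then the left side is at least $k_{s+1}l_{s-1}/K^2$. So one of the ratios $k_{s-1}/k_{s+1}$ and $l_{s+1}/l_{s-1}$ is at least $1+1/K$. This can happen for only $O(K\log N)$ values of $s$.

At most $K$ values of $s$ have $l_s<K$. If $k_s<K$, then (12) gives $c_{l_{s+1}}<K$, so at most $K$ anchors remain from $l_{s+1}$ onward. Thus $s$ takes $O(K\log N)$ values in all, and each accounts for $b$ anchors. □

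### 7.3 Proof of Theorem 2

We will show that
$$\mathcal B(Q)\le\log M\le\mathcal B(P)+O(G\log^2N).\tag{13}$$
Since $\mathcal B(P)\le\mathcal B(Q)$, the theorem then follows from Lemma 6.

**The lower bound.** Let $F_1$ and $F_2$ be stable polynomials with nonnegative coefficients, affine in each variable. Anari and Oveis Gharan (2017, Theorem 1.1) show that the inner product of their coefficient vectors is at least
$$\prod_e\alpha_e^{\alpha_e}(1-\alpha_e)^{1-\alpha_e}\ \inf_{y>0}\frac{F_1(y)}{y^\alpha}\ \inf_{y>0}\frac{F_2(y)}{y^\alpha}$$
for every $\alpha$ with entries in $[0,1]$. Take one variable for each cell, with $F_1=\prod_ie_{r_i}(y_{i\bullet})$, $F_2=\prod_je_{c_j}(y_{\bullet j})$ and $\alpha=Q$. The inner product is $M$, and the displayed bound is $\exp\mathcal B(Q)$.

**An order on the lines.** Discard the cells with $P_{ij}\in\{0,1\}$, which are constant. List the rows in the order $m,\dots,1$ and the columns in the order $1,\dots,n$. Because $P$ is monotone, the two lists can be interleaved into one order $\prec$ in which row $i$ precedes column $j$ exactly when $P_{ij}\le1/2$.

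Write a cell as $uv$, where $u\prec v$ are its two lines. Let $Y_{uv}$ be the entry of $X$ if $u$ is a row, and one minus that entry if $u$ is a column. Then $D_{uv}=\mathbb EY_{uv}\le1/2$. For fixed $u$, it is nonincreasing in $v$. Put
$$\lambda_{uv}=\sum_{v'\succeq v}D_{uv'},\qquad\alpha_{uv}=D_{uv}/\lambda_{uv},\qquad w_{uv}=D_{uv}(1-D_{uv}).$$

For each line $v$, let $\nu_v$ be the conditional Poisson law whose mean is that line of $P$. Let $V_v$ be the sum of $w$ over all cells of the line. Let $\nu_v^-$ be the marginal of $\nu_v$ on the cells $uv$ with $u\prec v$.

**A sequential law.** Visit the lines in order. At line $v$, reveal the cells $uv$ with $u\prec v$. Just before this step, let $p_{uv}$ be the $\nu_u$-probability that $Y_{uv}=1$, given the cells of line $u$ revealed so far. Define a probability law for the new cells by
$$\mu_v(y)=\frac{\nu_v^-(y)}{\Lambda_v}\prod_{u\prec v}\Big(\frac{p_{uv}}{D_{uv}}\Big)^{y_u}\Big(\frac{1-p_{uv}}{1-D_{uv}}\Big)^{1-y_u},$$
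where $\Lambda_v$ is the normalizing constant.

Evaluate these laws along a matrix in $\Omega$. For fixed $u$, the factors $p_{uv}^{Y_{uv}}(1-p_{uv})^{1-Y_{uv}}$ multiply to $\nu_u/\nu_u^-$, by the chain rule. Therefore
$$\prod_v\mu_v=\prod_v\frac{\nu_v(\text{line }v)}{\Lambda_v}\Big/\prod_{uv}D_{uv}^{Y_{uv}}(1-D_{uv})^{1-Y_{uv}}.$$
The left side has total mass at most one on $\Omega$. So Gibbs' inequality and (3) give
$$\log M\le-\mathbb E\log\prod_v\mu_v=\mathcal B(P)+\sum_v\mathbb E\log\Lambda_v.\tag{14}$$

The cells $uv$ with $u\prec v$ are either all complemented or all uncomplemented. So Lemma 3 applies to line $v$, and
$$\log\Lambda_v\le\frac{C\log N}{1+V_v}\sum_{u\prec v}(p_{uv}-D_{uv})^2.\tag{15}$$

**The prediction error.** Fix $uv$, and let $\rho=\sum_{v'\succeq v}Y_{uv'}$. This total is determined by the cells of line $u$ already revealed. Given those cells, $\nu_u$ draws the remaining variables $Y_{uv'}$ as a conditional Poisson sample of size $\rho$, with fixed weights $\theta_{v'}$. Thus $p_{uv}=\phi_v(\rho)$ in the notation of Lemma 2.

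For $v'\succ v$, let $\kappa\ge0$ be minus the covariance of $Y_{uv}$ and $Y_{uv'}$ under $\nu_u$. Comparing the patterns $10$ and $01$ gives
$$\frac{\theta_v}{\theta_{v'}}=\frac{D_{uv}(1-D_{uv'})+\kappa}{D_{uv'}(1-D_{uv})+\kappa}\in\Big[1,\ \frac{2D_{uv}}{D_{uv'}}\Big].$$
So $\theta_v$ is the largest remaining weight. By Lemma 2, $\phi_v$ is Lipschitz with constant $2\alpha_{uv}$.

Let $\rho'$ be an independent version of $\rho$ drawn under $\nu_u$, so that $\mathbb E\phi_v(\rho')=D_{uv}$. Both $\rho$ and $\rho'$ have mean $\lambda_{uv}$. Both have variance at most $\lambda_{uv}$, by Lemma 4 and (4). Hence
$$\mathbb E(p_{uv}-D_{uv})^2\le\mathbb E\big(\phi_v(\rho)-\phi_v(\rho')\big)^2\le8\alpha_{uv}^2\lambda_{uv}\le16\,\alpha_{uv}w_{uv}.\tag{16}$$

**Summing over bands.** By (14), (15) and (16),
$$\log M-\mathcal B(P)\le C\log N\sum_{uv}\alpha_{uv}\frac{w_{uv}}{V_v}.$$
Let $v$ range over one band, and let $v_0$ be a fixed line of that band. Then $w_{uv}/V_v$ is at most a constant times the share $s_u$ of $V_{v_0}$ that comes from the cell common to $u$ and $v_0$. These shares sum to one over $u$.

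If $v$ is the $k$th from last line of the band in the order $\prec$, then $\alpha_{uv}\le24/k$. So the band contributes at most a constant times $\sum_us_u\sum_{k\le N}1/k\lesssim\log N$ to the sum. There are $G$ bands, and (13) follows. □

### 7.4 Proof of Theorem 1

**Curvature.** Let $\delta=Q-P$ and $f(s)=\mathcal B(P+s\delta)$. For $0<s<1$, write $q=P+s\delta$ and $w_e=q_e(1-q_e)$ for each cell $e$. Cells with $w_e=0$ have $\delta_e=0$ and are ignored.

Put $\chi_e=\delta_e^2/w_e$, and let $\chi(A)$ be its sum over a set $A$ of cells. For a line $v$ put
$$J_v=\sum_{e\in v}(1-2q_e)\chi_e=\sum_{e\in v}\Big(\frac{\delta_e^2}{q_e}-\frac{\delta_e^2}{1-q_e}\Big).$$
By Legendre duality, minus the second derivative in $s$ of the entropy $S$ of line $v$ is
$$H_v=\sup_a\big(2a\cdot\delta-\operatorname{Var}(a\cdot Y)\big),$$
where $Y$ has the conditional Poisson law of that line of $q$. By Lemma 1(a), $H_v$ is at least $\sum_{e\in v}\delta_e^2/q_e$ and at least $\sum_{e\in v}\delta_e^2/(1-q_e)$. The larger of these is $(\chi(v)+|J_v|)/2$.

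Each cell lies in two lines, so
$$-f''(s)=\sum_vE_v,\qquad\text{where }\ E_v=H_v-\tfrac12\chi(v)\ge\tfrac12|J_v|.\tag{17}$$
This calculation applies to any segment in $\mathcal P$, and it proves that $\mathcal B$ is concave.

Now $f$ is concave and is largest at $s=1$. Therefore $f'\ge0$, and
$$f(1)-f(0)\ge\tfrac1{10}f'(\tfrac1{10})\ge\tfrac1{10}\int_{1/10}^{1/5}-f''(s)\,ds.$$
By (13), we can fix $s\in[1/10,1/5]$ such that
$$\mathcal E:=\sum_vE_v\lesssim G\log^2N.\tag{18}$$

For this $s$ we have $\delta_e^2/(P_e+Q_e)\le\chi_e$. So it suffices to bound the total of $\chi$.

Call a line *large* if $\sum_{e\in v}w_e\ge V_0$. For a large line, Lemma 1(b) gives $H_v\ge\frac34\chi(v)$. Also $|\delta_e|\le10\min(q_e,1-q_e)\le20w_e$, so $\chi_e\le400w_e$ for every cell. Hence
$$\chi(v)\le4E_v\ \text{ for large lines},\qquad\chi(v)\le4E_v+400V_0\ \text{ for all lines}.\tag{19}$$

**The bound in terms of $N$.** Let $t=\lceil\sqrt{8N}\,\rceil$, and let $A$ consist of the cells in the first $t$ rows or the first $t$ columns. By (19), $\chi(A)\lesssim\mathcal E+\sqrt N$.

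Outside $A$, monotonicity gives $P_{ij}\le N/(ij)\le1/8$. So $q_{ij}\le1/8+1/5$ and $1-2q_{ij}\ge1/3$ there. Summing $J_v$ over the rows $i>t$ and using (17),
$$\tfrac13\chi(A^c)-\chi(A)\le2\mathcal E.$$
By (18) and Lemma 6, the total of $\chi$ is $O(\sqrt N\log^2N)$.

**The bound in terms of $K$.** Let $\epsilon=1/1200$, and let $A$ now be the set of cells with $\epsilon<P_{ij}<1-\epsilon$.

If $(i,j)\in A$, then every column $j'$ in the band of $j$ has
$$w_{ij'}\ge\tfrac45P_{ij'}(1-P_{ij'})\ge\epsilon(1-\epsilon)/30.$$
So row $i$ is large unless that band has $O(1)$ columns. The set $A$ is thus covered by large rows together with $O(G)$ columns. By (19),
$$\chi(A)\lesssim\mathcal E+G.\tag{20}$$

Represent each band by its line of smallest index. Number the representatives $1,\dots,G$ in the order $\prec$. For a column $j$, let $\tau_j$ be the number given to its band. For a row $i$, let $\tau_i$ be minus the number given to its band.

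For a cell $(i,j)$, let $P^*$ be the entry of $P$ where the two representatives meet. Then $P_{ij}\le P^*\le24^2P_{ij}$. Outside $A$ there are two cases.

- If $P_{ij}\le\epsilon$, then $P^*\le1/2$, so $\tau_i+\tau_j\ge1$. Also $q_{ij}\le1/4$.
- If $P_{ij}\ge1-\epsilon$, then $P^*>1/2$, so $\tau_i+\tau_j\le-1$. Also $q_{ij}\ge3/4$.

In both cases $(\tau_i+\tau_j)(1-2q_{ij})\ge1/2$. We always have $|\tau_i+\tau_j|\le G$. So (17) gives
$$\tfrac12\chi(A^c)-G\chi(A)\le\sum_{i,j}(\tau_i+\tau_j)(1-2q_{ij})\chi_{ij}=\sum_v\tau_vJ_v\le2G\mathcal E.$$
By (18) and (20), the total of $\chi$ is $O(G^2\log^2N)$. By Lemma 6 this is $O(K^2\log^6N)$. □

### 7.5 Proof of Theorem 3

Constants here may depend on $a$ and $b$. For a set $I$ of $k$ rows and a set $J$ of $l$ columns of the infinite array, let $\sigma(I,J)$ be the number of zeros in $I\times J$ plus the number of ones in $I^c\times J^c$. By (2), the observed $\sigma(k,l)$ is one of these values. Fix $k,l\ge8$, and put $\lambda_0=2^{-8}8^{-a-b}$.

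*Suppose that $\lambda_{kl}\ge\lambda_0$.* Each cell with $i\le2k$ and $j\le2l$ equals one with probability at least $p_0=1-\exp(-\lambda_02^{-a-b})$. Every set $I^c\times J^c$ contains a $k\times l$ subarray of this block. By Chernoff's bound and a union bound, all the $\sigma(I,J)$ are at least $p_0kl/2$, except with probability $4^{k+l}e^{-p_0kl/8}$.

*Suppose that $\lambda_{kl}<\lambda_0$.* In the region $i>k/8$, $j>l/8$ we have $\lambda_{ij}\le2^{-8}x_iy_j$, where
$$x_i=\Big(\frac k{8i}\Big)^a\le1,\qquad y_j=\Big(\frac l{8j}\Big)^b\le1.$$
Because $a,b>1$, the sums over this region satisfy $\sum x_i\lesssim k$ and $\sum y_j\lesssim l$.

At most $kl/4$ cells of $I\times J$ lie outside the region. So if $\sigma(I,J)<kl/2$, the region contains $t=\lceil kl/4\rceil$ ones that occupy a set $I'$ of at most $k$ rows and a set $J'$ of at most $l$ columns.

Given $I'$ and $J'$, there are at most $2^{kl}$ such patterns. Each has probability at most $2^{-8t}\prod_{I'}x_i\prod_{J'}y_j$. Summing over $I'$ and $J'$ bounds the probability of any such pattern by
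$$2^{-kl}\exp\Big(\sum x_i+\sum y_j\Big)\le2^{-kl}e^{C(k+l)}.$$

In both cases $\min_{I,J}\sigma(I,J)\ge p_0kl/2$, except with probability $\exp(C(k+l)-\epsilon kl)$, for constants $C,\epsilon>0$. Let $\kappa$ be a large enough integer, so that in particular $\kappa^{-2}\le p_0/2$. Summing over $k,l\ge\kappa$ gives $\mathbb P(K>\kappa)\lesssim e^{-\epsilon\kappa^2/2}$. The other values of $\kappa$ are covered by adjusting the constants. □
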